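# A FULLY SEQUENTIAL SAMPLING RULE THAT MAKES CONTRACTIVE STOCHASTIC RECURSIONS EFFICIENT WITHOUT A FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much to sample within a constant-step recursion that seeks the zero of a function observed through a stochastic simulation. We assume that the noise-free recursion contracts towards the zero, and that the noise has mean zero and truncated second moments that are comparable across the search space. No moment beyond the first is required. The proposed rule takes a step as soon as the sum of the current batch exceeds, in norm, a fixed multiple of the root sum of squares of all observations made so far. It uses neither the unknown function nor a minimum sample size. For all large $n$, the mean squared error after $n$ observations is at most a constant times the square of the mean *absolute* error of a sample mean of size $n$. Consequently the mean squared error is $O(1/n)$ under a finite variance, and $O(n^{-2(p-1)/p})$ under a finite $p$th moment, $1<p<2$, with $p$ unknown. The iterates also converge almost surely. The order of the bound is minimax for every tail profile. When the variance is infinite, no rule that fixes each batch size in advance attains it.

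## 1 INTRODUCTION AND MOTIVATION

In a Stochastic Root Finding Problem (SRFP), one seeks the zero $\theta^*$ of a function $h:\mathbb R^d\to\mathbb R^d$ whose values can only be estimated by simulation. Simulation Optimization (SO) with gradient observations is the case $h=\nabla f$. A standard method for both is the sampling-controlled stochastic recursion

$$\theta_{k+1}=\theta_k-\frac1\beta\,\tilde h_{M_k}(\theta_k),\qquad k=1,2,\ldots,\tag{SCSR}$$

where $\tilde h_m(\theta)$ is the average of $m$ observations at $\theta$. Geometrically growing sample sizes $M_k$ make this recursion efficient, provided that their growth factor suits the unknown speed of the recursion (Pasupathy, Glynn, Ghosh, and Hashemi 2018).

Hashemi, Ghosh, and Pasupathy (2014) proposed to let the trajectory determine $M_k$. Writing $\hat\sigma_m^2$ for the trace of the sample covariance matrix, they consider

$$M_k=\inf\Big\{m>\max(3,\gamma_k):\ \frac{\hat\sigma_m^2(\theta_k)}{m}<\alpha\|h(\theta_k)\|^2\Big\},\qquad \sum_k\gamma_k^{-1}<\infty.\tag{1}$$

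Their main result, Theorem 2, asserts almost sure convergence and efficiency under (1) for normal observations, and under a variant of (1) for observations with eight moments. Since (1) involves $h$, it cannot be run, and they leave the analysis of an implementable rule open. The obvious candidate is

$$M_k=\inf\Big\{m\ge\gamma_k:\ \frac{\hat\sigma_m^2(\theta_k)}{m}<\alpha\|\tilde h_m(\theta_k)\|^2\Big\}.\tag{2}$$

They report a conjecture of Pasupathy and Schmeiser (2010) that rules of this kind are efficient.

Related work has taken three routes. The norm and inner-product tests are analyzed in forms that involve the true gradient (Byrd, Chin, Nocedal, and Wu 2012; Bollapragada, Byrd, and Nocedal 2018). Sequential rules have been analyzed with bounded gradients (Levy 2017), or with a prescribed growing minimum sample size (Shashaani, Hashemi, and Pasupathy 2018). Most recently, Jastrzębski (2026) analyzed an implementable rule that fixes each batch size before the batch is drawn. Under a variance bound and the Polyak–Łojasiewicz condition, its sample complexity has the order of tuned stochastic gradient descent. That is the closest result to ours. All of these analyses need at least a finite variance.

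**Remark 1** Stochastic approximation gives another point of comparison. Averaging adapts to unknown curvature under a finite variance and local smoothness (Polyak and Juditsky 1992). With bounded gradients, Carmon and Hinder (2022) adapt to strong convexity at a doubly logarithmic cost. With only $p<2$ moments, the unmodified method has guarantees in moments of order at most $p$ (Wang et al. 2021; Fatkhullin, Hübler, and Lan 2025). The rate $n^{-2(p-1)/p}$ for squared error or optimality gap has been obtained by clipping, with levels and steps chosen using $p$ and the problem constants (Zhang et al. 2020; see Sadiev et al. 2023 for high-probability bounds).

Can the choice of sample sizes alone give the optimal mean squared error, whatever the tails of the noise? We show that it can. Number the observations $Y_1,Y_2,\ldots$ consecutively across iterations, let $\Gamma_k=M_1+\cdots+M_k$, and set

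$$M_k=\inf\Big\{m\ge1:\ \frac1{m^2}\sum_{t=1}^{\Gamma_{k-1}+m}\|Y_t\|^2<\alpha\|\tilde h_m(\theta_k)\|^2\Big\}.\tag{3}$$

The essential difference from (2) is that the sum of squares runs over the whole history. This makes a short batch unlikely to pass by chance late in the run. In addition, an outlier enlarges both sides of (3), so the rule keeps sampling until the outlier is diluted.

### 1.1 Contributions

Our guarantees assume a contractive noise-free recursion and integrable noise of comparable size across the search space (Assumptions 2.1 and 2.2).

(1) For every $0<\alpha<1/5$, rule (3) yields almost sure convergence and a mean squared error of order $\varepsilon_n^2$ after $n$ observations. Here $\varepsilon_n$ is the mean absolute error of a sample mean of size $n$. The bound also holds for the largest error over all later times (Theorem 1). Compared with Theorem 2 of Hashemi et al. (2014), the rule is implementable, the sequence $\gamma_k$ is gone, and one moment replaces eight. To our knowledge, this is the first efficiency result for an adaptive sampling rule under infinite variance.

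(2) For every tail profile, no procedure improves on this order in the minimax sense. Under infinite variance, batch sizes fixed in advance cannot attain it. Rule (2) with subgeometric $\gamma_k$ fails to attain it even for normal noise (Theorem 2).

Several ingredients come from elsewhere. The accumulated sum of squares is the normalizer of AdaGrad (Duchi, Hazan, and Singer 2011), and the robustness of self-normalized sums goes back at least to Logan, Mallows, Rice, and Shepp (1973). The function $K$ below is a variant of that of Klass (1980). Our use of successive stopping times to raise a small probability to a power follows Hoffmann-Jørgensen (1974). The lower bound is a two-point argument of the kind used for mean estimation by Dang, Lee, Song, and Valiant (2023).

## 2 NOTATION AND BASICS

Norms are Euclidean, and $\theta_1$ is deterministic. Time $t$ counts observations, and $\mathscr F_t$ is the history up to time $t$. We write $\theta(t)$ for the iterate in force after $t$ observations, so that $\theta(t)=\theta_k$ for $\Gamma_{k-1}\le t<\Gamma_k$, with $\Gamma_0=0$. If a batch never ends, the iterate stays where it is. The observations are

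$$Y_t=h(\theta(t-1))+\xi_t .$$

Given $\mathscr F_{t-1}$, the noise $\xi_t$ has the law of a random vector $\xi(\theta)$ at $\theta=\theta(t-1)$.

**Assumption 2.1** There is $\rho\in[0,1)$ such that $\|\theta-h(\theta)/\beta-\theta^*\|\le\rho\|\theta-\theta^*\|$ for all $\theta\in\mathbb R^d$.

Hashemi et al. (2014) assume $(\theta-\theta^*)^Th(\theta)\ge l_0\|\theta-\theta^*\|^2$ and $\|h(\theta)\|\le l_1\|\theta-\theta^*\|$. These conditions imply Assumption 2.1 for every $\beta>l_1^2/(2l_0)$, with $\rho^2=1-2l_0/\beta+l_1^2/\beta^2$.

To describe the noise, fix a mean-zero reference vector $\xi^\circ$, for example $\xi(\theta^*)$. Let $X=\|\xi^\circ\|$ and $U(v)=\mathbb E\min(X^2,v^2)$.

**Assumption 2.2** We have $0<\mathbb EX<\infty$ and $\mathbb E\xi(\theta)=0$ for all $\theta$. There are $A\ge1$ and $v_0>0$ such that

$$A^{-1}U(v)\le\mathbb E\min(\|\xi(\theta)\|^2,v^2)\le A\,U(v)\qquad\text{for all }\theta\text{ and all }v\ge v_0 .$$

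This assumption holds in each of the following cases.

- The noise has any nondegenerate mean-zero law that does not depend on $\theta$.
- The noise is $G(\theta)\xi^\circ$, where the singular values of $G(\theta)$ are bounded away from zero and infinity.
- The variables $\|\xi(\theta)\|^2$ are uniformly integrable, with means bounded away from zero. This covers a fixed nonsingular covariance matrix with normal noise or uniformly bounded eighth moments.

With $\xi_i^\circ$ independent copies of $\xi^\circ$, our benchmark is

$$\varepsilon_n=\mathbb E\Big\|\frac1n\sum_{i=1}^n\xi_i^\circ\Big\|.$$

It tends to zero, and has order $n^{-1/2}$ when the variance is finite.

**Definition 1** *(Efficiency.)* A sampling rule is efficient if $\mathbb E\sup_{t\ge n}\|\theta(t)-\theta^*\|^2=O(\varepsilon_n^2)$.

Under a finite variance this is the canonical Monte Carlo rate, with squared error inversely proportional to work. Hashemi et al. (2014) index the error by iteration. We index it by the work itself, which also charges for an unfinished batch.

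## 3 MAIN RESULTS

Throughout, $C$ denotes a finite constant that depends only on $(\rho,\alpha,A)$ and may change from line to line.

**Theorem 1** Let Assumptions 2.1 and 2.2 hold, and run (SCSR) with rule (3) and any $0<\alpha<1/5$. There is an $n_0$, depending only on $A$, $v_0$, the law of $X$ and an upper bound on $\beta\|\theta_1-\theta^*\|$, such that the following hold.

(i) For all $n\ge n_0$ and $x>0$,
$$\mathbb P\Big\{\sup_{t\ge n}\|\theta(t)-\theta^*\|>\frac{x\,\varepsilon_n}{\beta}\Big\}\le Cx^{-15/7}.$$

(ii) For all $n\ge n_0$,
$$\mathbb E\sup_{t\ge n}\|\theta(t)-\theta^*\|^2\le\frac{C\varepsilon_n^2}{\beta^2}.$$

In particular, the rule is efficient and $\theta(t)\to\theta^*$ almost surely.

The proof marks as *alarms* the times at which the noise is large compared with the accumulated sum of squares. A long gap between alarms brings the error down from any starting value, and five alarms can raise it only by a constant factor. It then suffices to show that five short gaps in a row are unlikely ever to occur, and that the first descent finishes in time. Four lemmas prepare the argument.

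Put
$$V_t^2=\sum_{s\le t}\|Y_s\|^2,\qquad N_t=\sum_{s\le t}\xi_s,\qquad Q_t=\sum_{s\le t}\|\xi_s\|^2,$$
and
$$u(v)=\frac{v^2}{U(v)},\qquad \phi(v)=\int_v^\infty\frac{U(w)}{w^2}\,dw .$$

The function $u$ is continuous, nondecreasing, at least one, and unbounded. Fubini's theorem gives $\phi(v)=\mathbb E[X^2/v;\,X\le v]+\mathbb E[2X-v;\,X>v]$, so that

$$\mathbb E\min(X^2/v,X)\le\phi(v)\le2\,\mathbb E\min(X^2/v,X).\tag{4}$$

Thus $\phi$ decreases to zero. Also, $v\phi(v)=\int_1^\infty U(vw)w^{-2}dw$ is nondecreasing and at least $U(v)$. Assumption 2.2, Markov's inequality, and the analogue of (4) for $\|\xi(\theta)\|$ give, for all $\theta$ and $v\ge v_0$,

$$\mathbb P\{\|\xi(\theta)\|>v\}\le\frac{A}{u(v)}\le\frac{A\phi(v)}v,\qquad \mathbb E\big[\|\xi(\theta)\|;\,\|\xi(\theta)\|>v\big]\le A\phi(v).\tag{5}$$

For real $s>0$, let $K(s)$ be the unique solution of $K=s\phi(K)$, and let $r(s)=K(s)/s=\phi(K(s))$.

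**Lemma 3.1**

(i) $\varepsilon_n/3\le r(n)\le12\,\varepsilon_n$.

(ii) The function $\sqrt s\,r(s)$ is nondecreasing. If $s=u(v)$, then $v\le s\phi(v)$, $v\le K(s)$, and $r(s)\le\phi(v)\le2r(s)$.

(iii) Let $\tau(v)=\inf\{t:V_t\ge v\}$. There is $v_1\ge v_0$, depending only on $A$, $v_0$ and the law of $X$, such that for $v\ge v_1$,
$$\mathbb E\tau(v)\le16A\,u(v),\qquad\mathbb P\{\tau(v)>t\}\le2^{\,1-t/(33Au(v))}.$$

*Proof.* (i) Let $K=K(n)$. Split each summand according to whether its norm exceeds $K$, and center both parts. This gives
$$n\varepsilon_n\le\sqrt{n\,\mathbb E[X^2;X\le K]}+2n\,\mathbb E[X;X>K]\le\sqrt{nK\phi(K)}+2n\phi(K)=3K .$$

For the other direction, let $X_i=\|\xi_i^\circ\|$, $R=(\sum_{i\le n}X_i^2)^{1/2}$ and $D=\mathbb ER$. For independent fair signs $\varsigma_i$ and fixed Euclidean vectors $a_i$, we have $\mathbb E\|\sum\varsigma_ia_i\|\ge(\frac12\sum\|a_i\|^2)^{1/2}$ (Latała and Oleszkiewicz 1994). By symmetrization, $D\le2\sqrt2\,n\varepsilon_n$.

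Next, $R\le X_1+(\sum_{i\ge2}X_i^2)^{1/2}$. Jensen's inequality given $X_1$, followed by (4), yields (with $0/0=0$)
$$D=n\,\mathbb E\frac{X_1^2}{R}\ge n\,\mathbb E\frac{X^2}{X+D}\ge\frac n4\phi(D).$$
Hence $4D\ge n\phi(4D)$, so $K\le4D\le12\,n\varepsilon_n$.

(ii) The function $K$ is increasing, so $s\,r(s)^2=K(s)\phi(K(s))$ is nondecreasing. If $s=u(v)$, then $s\phi(v)\ge sU(v)/v=v$. Hence $v\le K(s)$ and $\phi(v)\ge r(s)$. Since $U(w)/w^2\le1/s$ for $w\ge v$, we also have $\phi(v)\le\phi(K(s))+K(s)/s=2r(s)$.

(iii) Let $\pi$ be the projection onto the ball of radius $v/2$ about zero. Then $\min(\|a-b\|,v)\ge\|\pi a-\pi b\|$ for all $a,b$. For $\xi=\xi(\theta)$ and $v\ge2v_0$, it follows that
$$\mathbb E\min(\|h(\theta)+\xi\|^2,v^2)\ge\mathbb E\|\pi\xi\|^2-\|\mathbb E\pi\xi\|^2\ge\frac{U(v)}{4A}-A^2\phi(v/2)^2 ,$$
where we used $\mathbb E\xi=0$ and (5). For $v$ at least some $v_1$, the right side is at least $U(v)/(8A)$.

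The terms $\min(\|Y_s\|^2,v^2)$ with $s\le\tau(v)$ add up to at most $2v^2$. Optional stopping therefore gives $\mathbb E[(\tau(v)-t)^+\mid\mathscr F_t]\le16Au(v)$ for every $t$. The tail bound follows by applying Markov's inequality on successive intervals of length $\lceil32Au(v)\rceil$. ∎

We now define the alarms. Let $\delta=1-\rho$ and $e(t)=\beta\|\theta(t)-\theta^*\|$. Consider a step from a point with scaled error $e$ and function value $h$, using the batch mean $\tilde h$ and producing the scaled error $e^+$. Assumption 2.1 gives

$$\delta e\le\|h\|\le2e,\qquad e^+\le\rho e+\|\tilde h-h\|,\qquad e^+\le e+\|\tilde h\|.\tag{6}$$

Let $m_t$ be the number of observations in the unfinished batch at time $t$, and let $S_t$ be their sum. Both are zero at time $0$ and just after a step. Rule (3) implies

$$\|S_t\|\le V_t/\sqrt\alpha\ \text{ for all }t,\qquad V_t<\sqrt\alpha\,M\|\tilde h\|\ \text{ if a batch of size $M$ ends at }t.\tag{7}$$

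Since $\alpha<1/5$, we can fix $c\in(0,\delta/32]$, depending only on $\rho$ and $\alpha$, with $(\sqrt5+24c)\sqrt\alpha<1$. Fix also $\lambda>0$ and $v\ge v_1$, to be chosen later. Let $T_0=\inf\{t\ge0:\lambda+V_t\ge v\}$. Given $T_i$, put
$$Z_i=\lambda+V_{T_i}+\|h(\theta(T_i))\|,$$
and let $T_{i+1}$ be the first $t>T_i$ at which

$$Q_t-Q_{T_i}>c^2Z_i^2\quad\text{or}\quad\|N_t-N_s\|>cZ_i+\lambda(t-s)\ \text{ for some }s\in[T_i,t).\tag{8}$$

These stopping times are almost surely finite, because $T_0\le\tau(v)$ and the lower bound in Assumption 2.2 forces $Q_t\to\infty$. Note that $Z_i\ge\max(\lambda,v)$.

We call $T_1,T_2,\ldots$ *alarms*, and the interval from $T_i$ to $T_{i+1}$ *gap $i$*. A time $t\ge T_0$ is *calm* if
$$e(t)\le16\lambda/\delta\qquad\text{and}\qquad\|S_t\|\le\lambda m_t .$$
The next two lemmas are pathwise statements.

**Lemma 3.2**

(i) A completed batch that is drawn entirely after $T_0$ and contains no alarm satisfies
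$$e^+\le(1-\delta/2)\,e+4\lambda.\tag{9}$$

(ii) If $t_0$ is calm and $(t_0,t]$ contains at most five alarms, then $e(t)\le C\lambda$.

*Proof.* Suppose that $T_i\le s<t<T_{i+1}$. Then $\|\xi_{T_i+1}\|\le cZ_i$, so $\|h(\theta(T_i))\|\le V_t+cZ_i$. Hence $Z_i\le2\lambda+4V_t$, and (8) gives

$$\|N_t-N_s\|\le4cV_t+2\lambda(t-s).\tag{10}$$

(i) By (7) and (10), $\|\tilde h-h\|\le4c\|\tilde h\|+2\lambda$. Since $4c\le1/2$, this implies
$$\|\tilde h-h\|\le8c\|h\|+4\lambda\le\delta e/2+4\lambda .$$
Now apply (6).

(ii) Consider a batch of size $M$ that ends at a time $t'\in(t_0,t]$, and split its sum into three parts.

- The observations made up to time $t_0$, if any, contribute at most $\lambda$ times their number, because $t_0$ is calm.
- The observations made at alarms contribute at most $\sqrt5\,V_{t'}$, by the Cauchy–Schwarz inequality.
- The remaining observations form at most six intervals, to each of which (10) applies.

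Therefore
$$M\|\tilde h\|\le M(\|h\|+2\lambda)+(\sqrt5+24c)V_{t'} .$$
By (7) and the choice of $c$, the last term is at most a fixed fraction, less than one, of the left side. Thus $\|\tilde h\|\le C(\|h\|+\lambda)$, and $e^+\le C(e+\lambda)$ by (6).

Use this bound for the first batch that ends after $t_0$ and for the at most five batches that contain an alarm. Every other batch satisfies (9), and hence $e^+\le\max(e,8\lambda/\delta)$. Since $e(t_0)\le16\lambda/\delta$, the claim follows. ∎

**Lemma 3.3** There is $L\ge4$, depending only on $\rho$ and $\alpha$, with the following property. Let $\ell_i=\lceil LZ_i/\lambda\rceil$. Call gap $i$ *long* if $T_{i+1}-T_i>\ell_i$, and *short* otherwise.

(i) If gap $i$ is long, then $[T_i,T_i+\ell_i]$ contains a calm time.

(ii) If gap $i$ is short, then $Z_{i+1}\le C(Z_i+\|\xi_{T_{i+1}}\|)$.

*Proof.* Write $T=T_i$ and $Z=Z_i$. Take an integer $\ell\ge0$ with $T+\ell<T_{i+1}$, and put $B=V_{T+\ell}+Z$. Label the iterates in force at times $T,\ldots,T+\ell$ by $j=0,\ldots,J$. Let $e_j$ and $h_j$ be their scaled errors and function values. Let $b_j$ count the observations in $(T,T+\ell]$ drawn at iterate $j$, so that $\sum_jb_j=\ell$. We first prove three estimates, whose constants depend only on $\rho$ and $\alpha$.

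First, $\|h_0\|\le Z$ and $e_0\le Z/\delta$. Observations in batch $0$ have norm at most $V_T$ if made by time $T$, and at most $\|h_0\|+cZ$ if made in $(T,T+\ell]$. So, if $J\ge1$, then $e_1\le e_0+2Z$. Batches $1,\ldots,J-1$ satisfy (9). With $\rho_1=1-\delta/2$, we obtain

$$\|h_j\|\le2e_j\le C(\rho_1^jZ+\lambda),\qquad0\le j\le J.\tag{11}$$

Second, by (7), every partial or complete batch sum formed by time $T+\ell$ has norm at most $(1+\alpha^{-1/2})V_{T+\ell}$. The sum of the $b_j$ observations at iterate $j$ is a difference of two such sums. Its noise part has norm at most $cZ+\lambda b_j$. Hence

$$b_j\|h_j\|\le CB+\lambda b_j.\tag{12}$$

Third, we bound $\sum_jb_j\|h_j\|^2$. By (11), the indices with $\rho_1^jZ\le\lambda$ contribute at most $C\lambda^2\ell\le C\lambda\ell Z$ in total. By (11) and (12), each other index contributes at most $C(B+\lambda\ell)\rho_1^jZ$. Minkowski's inequality now gives
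$$V_{T+\ell}\le V_T+\sqrt{Q_{T+\ell}-Q_T}+\Big(\sum_jb_j\|h_j\|^2\Big)^{1/2}\le2Z+C\sqrt{(B+\lambda\ell)Z}.$$
Solving for $B$,

$$B\le C\big(Z+\sqrt{\lambda\ell Z}\big).\tag{13}$$

(i) Take $\ell=\ell_i$. Then $\ell\ge L$ and $Z\le\lambda\ell/L$, so $B\le C\lambda\ell/\sqrt L$. Suppose that $[T,T+\ell]$ contains no calm time.

For $j\ge1$ we must have $e_j>16\lambda/\delta$, since otherwise the time at which iterate $j$ is created would be calm. Then (9) gives $e_{j+1}\le(1-\delta/4)e_j$ for $1\le j<J$, and so
$$\|h_j\|\ge16\lambda\,(1-\delta/4)^{-(J-j)},\qquad1\le j\le J.$$
By (12), $b_j\le CB/\|h_j\|$ for these $j$. Summing gives $\sum_{j\ge1}b_j\le CB/\lambda\le C\ell/\sqrt L$.

For $L$ large enough, we conclude that $b_0\ge\ell/2$, that $\|h_0\|\le2\lambda$ by (12), and that $B/\sqrt\alpha\le\lambda\ell/4$. At time $t=T+b_0-1$, iterate $0$ is still in force and $m_t\ge b_0-1\ge\ell/4$. Thus $e(t)\le2\lambda/\delta$, and $\|S_t\|\le B/\sqrt\alpha\le\lambda m_t$ by (7). This time is calm, a contradiction.

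(ii) With $L$ now fixed, write $T'=T_{i+1}$ and take $\ell=T'-T-1\le LZ/\lambda$. By (11) and (13), both $e(T'-1)$ and $V_{T'-1}$ are at most $CZ$. Hence $V_{T'}\le CZ+\|\xi_{T'}\|$. If a step is taken at $T'$, its batch mean has norm at most $V_{T'}$. In either case $e(T')\le e(T'-1)+V_{T'}$, and (6) completes the proof. ∎

**Lemma 3.4** If $A\phi(v)\le\lambda$, then the probability that five consecutive gaps are ever all short is at most $C(\phi(v)/\lambda)^5$.

*Proof.* We first show that, for any $\mathscr F_{T_i}$-measurable $\ell\ge0$,

$$\mathbb P\{T_{i+1}-T_i\le\ell\mid\mathscr F_{T_i}\}\le\frac{C\ell}{u(Z_i)}.\tag{14}$$

We may take $\ell$ to be an integer. For $T_i<t\le T_i+\ell$, let $\zeta_t=\xi_t\mathbf 1\{\|\xi_t\|\le Z_i\}$. Since $\xi_t$ has conditional mean zero, (5) gives $\|\mathbb E[\zeta_t\mid\mathscr F_{t-1}]\|\le A\phi(Z_i)\le\lambda$. An alarm by time $T_i+\ell$ therefore requires one of three events:

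- $\zeta_t\ne\xi_t$ for some $t$;
- $\sum_t\|\zeta_t\|^2>c^2Z_i^2$;
- a partial sum of the martingale differences $\zeta_t-\mathbb E[\zeta_t\mid\mathscr F_{t-1}]$ has norm greater than $cZ_i/2$.

We have $\mathbb E[\|\zeta_t\|^2\mid\mathscr F_{t-1}]\le AU(Z_i)$. By (5), Markov's inequality and Doob's inequality respectively, each event has conditional probability at most $C\ell/u(Z_i)$. This proves (14).

Since $\ell_i\le(L+1)Z_i/\lambda$, it follows that

$$\mathbb P\{\text{gap $i$ is short}\mid\mathscr F_{T_i}\}\le\frac{C\,U(Z_i)}{\lambda Z_i}\le\frac{C\phi(v)}\lambda.\tag{15}$$

Next we count gaps by scale. For $l\ge0$, let $w_l=2^lv$, and let $G_l$ be the number of $i$ with $Z_i\in[w_l,2w_l)$. By (14), there is $c_1>0$, depending only on $(\rho,\alpha,A)$, such that each of these gaps lasts longer than $c_1u(w_l)$ with conditional probability at least $1/2$. They all start before $\tau(2w_l)$, so at most $1+\tau(2w_l)/(c_1u(w_l))$ of them can last that long. Lemma 3.1(iii) and $u(2w_l)\le4u(w_l)$ then give $\mathbb EG_l\le C$.

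By the first bound in (15), the expected total number of short gaps is at most
$$\frac C\lambda\sum_{l\ge0}\frac{U(w_l)}{w_l}\le\frac{2C}\lambda\sum_{l\ge0}\int_{w_l}^{2w_l}\frac{U(w)}{w^2}\,dw=\frac{2C\phi(v)}\lambda .$$
By the second bound in (15), a short gap is followed by four more short gaps with conditional probability at most $(C\phi(v)/\lambda)^4$. A union bound over the first of the five gaps proves the lemma. ∎

*Proof of Theorem 1(i).* Let $v_*=\max(v_1,e(0))$, where $e(0)$ may be replaced by any upper bound, and let $u_*=u(v_*)$. Choose $n_0\ge u_*$ such that $(n_0/u_*)^{3/8}r(u_*)\ge v_*$. Fix $n\ge n_0$ and $x\ge x_0$, where $x_0\ge1$ is a sufficiently large constant depending only on $(\rho,\alpha,A)$. Set
$$\lambda=x\,r(n),\qquad\bar u=\max(nx^{-8/7},u_*).$$
Choose $v\ge v_*$ with $u(v)=\bar u$, taking $v=v_*$ if $\bar u=u_*$. Since $x^{-8/7}n\le\bar u\le n$, Lemma 3.1(ii) gives

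$$\frac{\phi(v)}\lambda\le\frac{2r(\bar u)}{x\,r(n)}\le\frac2x\sqrt{\frac n{\bar u}}\le2x^{-3/7}.\tag{16}$$

Let $\mathcal E$ be the event that no five consecutive gaps are all short. Lemma 3.4 applies, and shows that $\mathbb P(\mathcal E^c)\le Cx^{-15/7}$.

On $\mathcal E$, among the five gaps following any given gap there is a long one, and it contains a calm time by Lemma 3.3(i). So every calm time is followed by a later calm time, with at most five alarms in between. By Lemma 3.2(ii), $e(t)\le C\lambda$ at all times from the first calm time onward. It remains to bound the probability that $\mathcal E$ occurs and the first calm time exceeds $n$.

*Case 1: $\bar u=u_*$.* Here $x\ge(n/u_*)^{7/8}$, so Lemma 3.1(ii) gives $\lambda\ge(n/u_*)^{3/8}r(u_*)\ge v_*$. Hence $T_0=0$ and $e(0)\le\lambda$, and time $0$ is calm.

*Case 2: $\bar u=nx^{-8/7}>u_*$.* Let $\eta$ be the first time that equals either $T_5$ or $T_i+\ell_i$ for a long gap $i$. This is a stopping time, and on $\mathcal E$ there is a calm time no later than $\eta$.

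Write $X_t^*=\max_{s\le t}\|\xi_s\|$, with $X_0^*=0$. By (6), $e(t)\le e(0)+X_t^*/\delta$ for all $t$. We also have $e(0)\le v$, and $V_{T_0-1}<v$ if $T_0\ge1$. Hence $Z_0\le C(\lambda+v+X^*_{T_0})$.

Let $T_0\le t\le\eta$, and let $i$ be the largest index in $\{0,\ldots,4\}$ with $T_i\le t$. Gaps $0,\ldots,i-1$ are short, and $t\le T_0+\ell_0+\cdots+\ell_i$. By Lemma 3.3(ii), each of $Z_0,\ldots,Z_i$ is at most $C(\lambda+v+X_t^*)$. Moreover, $T_0\le\tau(v)$, $\bar u\ge1$, and $v\le\bar u\phi(v)\le\bar u\lambda$. So, for a constant $C_1$ depending only on $\rho$ and $\alpha$,

$$t\le\tau(v)+C_1\bar u+C_1X_t^*/\lambda\qquad\text{for all }t\le\eta.\tag{17}$$

Put $\eta_n=\min(\eta,n)$. Since $X^*_{\eta_n}\le v+\sum_{s\le\eta_n}\|\xi_s\|\mathbf 1\{\|\xi_s\|>v\}$, optional stopping and (5) give
$$\mathbb EX^*_{\eta_n}\le v+A\phi(v)\,\mathbb E\eta_n .$$
Take expectations in (17) at $t=\eta_n$. By (16), $C_1A\phi(v)/\lambda\le1/2$ when $x_0$ is large. With Lemma 3.1(iii), this yields $\mathbb E\eta_n\le C\bar u$.

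Let $w=\lambda n/(5C_1)=xK(n)/(5C_1)$. When $x_0$ is large, we have $C_1\bar u\le n/4$ and $w\ge K(n)\ge v$. If $\eta>n$ and $\tau(v)\le n/2$, then (17) at $t=n$ forces $X^*_{\eta_n}>w$. Using (5) and $\phi(w)\le r(n)$, we obtain
$$\mathbb P\{\eta>n\}\le\mathbb P\{\tau(v)>n/2\}+\frac{A\,r(n)}{w}\,\mathbb E\eta_n\le2^{\,1-x^{8/7}/(66A)}+\frac{C\bar u}{xn}\le Cx^{-15/7}.$$

In both cases, $\mathbb P\{\sup_{t\ge n}e(t)>Cx\,r(n)\}\le Cx^{-15/7}$ for all $x\ge x_0$. Since $r(n)\le12\varepsilon_n$, part (i) follows after rescaling $x$ and enlarging $C$ to cover small $x$.

*Proof of Theorem 1(ii).* Integrate the tail bound, using $15/7>2$. The variables $\sup_{t\ge n}\|\theta(t)-\theta^*\|$ decrease in $n$ and tend to zero in mean square, so they tend to zero almost surely. ∎

Theorem 1 gives the iterates a finite mean squared error even when every sample mean of fixed size has infinite variance. The next theorem shows that its order cannot be improved, and that two natural alternatives to (3) do not attain it.

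**Theorem 2**

(i) Fix $\rho$, $\beta$ and a mean-zero reference vector with $0<\mathbb EX<\infty$. For every sufficiently large $n$, there are two problems with $\|\theta^*\|\le1$ that satisfy Assumptions 2.1 and 2.2 with $A=2$ and $v_0=1$, and have the following property. Any estimator $\hat\theta$ based on $n$ observations, at adaptively chosen points, satisfies on at least one of them
$$\mathbb P\Big\{\|\hat\theta-\theta^*\|\ge\frac{\varepsilon_n}{24(1-\rho)\beta}\Big\}\ge\frac14 .$$

(ii) Let Assumption 2.2 hold with $\mathbb EX^2=\infty$. If each $M_k$ in (SCSR) is finite and is determined before its batch is drawn, then $\mathbb E\|\theta(n)-\theta^*\|^2=\infty$ for infinitely many $n$.

(iii) Let $d=1$ and let the noise be standard normal. Run (SCSR) with rule (2), any $\alpha>0$, and deterministic integers $\gamma_k\ge2$ with $\gamma_{k+1}/\gamma_k\to1$. Then neither $n\sup_{t\ge n}|\theta(t)-\theta^*|^2$ nor $\Gamma_k|\theta_k-\theta^*|^2$ is bounded in probability.

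*Proof.* (i) Choose $v$ with $u(v)=n$, and let $g=\frac14\min(X/v,1)$, so that $\mathbb Eg^2=1/(16n)$. Under $\mathbb P_\pm$, let $W=\varsigma X$, where the sign $\varsigma$ equals $1$ with probability $(1\pm g)/2$ given $X$. Then $\mathbb E_\pm W=\pm\Delta$ with $\Delta=\mathbb E[Xg]$. By (4) and Lemma 3.1,
$$\varepsilon_n/24\le\phi(v)/8\le\Delta\le\phi(v)/4,$$
and the right side tends to zero as $n\to\infty$.

Fix a unit vector $q$, and let an observation at $\theta$ be $\delta\beta\theta-Wq$. The root is $\theta^*_\pm=\pm\Delta q/(\delta\beta)$, and Assumption 2.1 holds. The norm of the noise differs from $X$ by at most $\Delta$. So the square root of its second moment truncated at $w$ differs from $\sqrt{U(w)}$ by at most $\Delta$. Since $U(w)\ge U(1)>0$ for $w\ge1$, Assumption 2.2 holds as stated for large $n$.

Wherever they are taken, the observations amount to $n$ independent copies of $W$. Bounding the Kullback–Leibler divergence of each copy by its chi-squared divergence, we find that the divergence between the two experiments is at most
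$$n\,\mathbb E\frac{4g^2}{1-g^2}\le\frac4{15}.$$
By Pinsker's inequality, their total variation distance is less than $1/2$. The two events $\{\|\hat\theta-\theta^*_\pm\|<\Delta/(\delta\beta)\}$ are disjoint. Their probabilities under the respective laws therefore add up to at most $3/2$, so one of them is at most $3/4$.

(ii) For every $k$ there is $n\ge k$ with $\mathbb P\{\Gamma_k=n\}>0$. This event is determined before batch $k$ is drawn. On it, $\theta(n)=\theta_{k+1}$ is conditionally a fixed vector minus $1/\beta$ times an average of independent vectors with infinite variance.

(iii) Condition on the history before batch $k$, and take $m=\gamma_k$. The events $\{\hat\sigma_m^2\le2\}$ and $\{m\tilde h_m^2>2/\alpha\}$ are independent. The first has probability at least $1/2$, and the second is least likely when $h(\theta_k)=0$. So with conditional probability at least some $p_0=p_0(\alpha)>0$, the rule stops at $\gamma_k$ and $|\theta_{k+1}-\theta_k|^2>2/(\alpha\beta^2\gamma_k)$. In that case

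$$\max\big(|\theta_k-\theta^*|^2,\ |\theta_{k+1}-\theta^*|^2\big)\ge\frac1{2\alpha\beta^2\gamma_k}.\tag{18}$$

The ratio condition gives $\gamma_k=o(\sum_{i\le k-2}\gamma_i)$. Since $\Gamma_k\ge\sum_{i\le k}\gamma_i$, (18) proves the claim about $\Gamma_k|\theta_k-\theta^*|^2$.

For the other claim, apply (18) at the first $k$ with $\Gamma_{k-1}\ge n$. For this $k$ we have $\sum_{i\le k-2}\gamma_i<n$, so $\gamma_k$ is bounded by a deterministic sequence that is $o(n)$. ∎

Theorem 1 specializes to SO as follows.

**Corollary 3** Let $h=\nabla f$, where $f$ is $l_0$-strongly convex with $\beta$-Lipschitz gradient. Let Assumption 2.2 hold with $\mathbb EX^p<\infty$ for some $p\in(1,2]$. Under rule (3) with $0<\alpha<1/5$, the iterates converge almost surely to the minimizer, and for $n\ge n_0$,
$$\mathbb E\sup_{t\ge n}\big(f(\theta(t))-f(\theta^*)\big)\le\frac C\beta\,(\mathbb EX^p)^{2/p}\,n^{-2(p-1)/p}.$$

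*Proof.* Assumption 2.1 holds with $\rho=1-l_0/\beta$, and $f(\theta)-f(\theta^*)\le\frac\beta2\|\theta-\theta^*\|^2$. By (4), $\phi(v)\le2v^{1-p}\,\mathbb EX^p$, so $K(n)^p\le2n\,\mathbb EX^p$. Lemma 3.1(i) gives $\varepsilon_n\le3(2\mathbb EX^p)^{1/p}n^{-(p-1)/p}$. Now apply Theorem 1(ii). ∎

## 4 CONCLUDING REMARKS

Rule (3) keeps one running vector sum and one running scalar sum, and leaves the recursion unchanged. Under Assumptions 2.1 and 2.2, the same rule attains the minimax order of mean squared error for every integrable tail profile. It is told neither the tail index, the noise scale, nor the contraction factor. When the variance is infinite, Theorem 2(ii) shows that a batch size must react to the observations in its own batch to achieve this.

The result has limits. The step $1/\beta$ must still make the noise-free recursion contractive. Assumption 2.2 excludes noise that vanishes at the root or grows without bound. Optimality refers to the order in $n$, and we have not optimized the dependence of $C$ on $\rho$. Finally, we have shown only that $\alpha<1/5$ is sufficient, and we do not know the largest admissible range of $\alpha$.
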